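# Cascades of Kernels and a Fibonacci Law for Error Correction in Morphological Associative Memories

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A single morphological associative memory tolerates either erosive or dilative noise. The kernel method places two memories in series in order to handle both. We ask how many arbitrary pixel errors such a series can be guaranteed to correct, and what each further memory adds.

The answer is governed by the Fibonacci numbers $F_j$. For binary patterns of length $n$ with pairwise incomparable outputs, no series of $L\ge2$ real matrices with $n$ units per layer corrects more than $4L^2n^{1-1/F_{L+1}}\ln n$ errors. For fixed $L$, this bound is attained up to logarithmic factors for any polylogarithmic number of well-separated patterns. For random patterns whose number lies between $\omega(\ln n)$ and $n^{o(1)}$, it is attained up to a factor $n^{o(1)}$ by $\ell=L/2$ successive applications of the unmodified kernel method (with $\ell\ge2$ in the auto-associative case). In this setting, one, two and three kernels correct about $n^{1/2}$, $n^{4/5}$ and $n^{12/13}$ errors.

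As a consequence we determine, at every fixed depth $L\ge3$, the size exponent of Boolean circuits for promise majority with error fraction $1/\ln^2n$.

**Keywords.** *Morphological associative memories, kernel method, error correction, depth hierarchy, promise majority.*

## 2 Introduction

Morphological associative memories replace the sums and products of a correlation memory by extrema and sums [6]. The auto-associative memory $W_{XX}$ can remove only erosive noise, and $M_{XX}$ only dilative noise. The kernel method deals with mixed noise by passing the input through a memory of each type. Sussner [8] gave a simple rule for selecting binary kernels and described corruptions from which they recover. Later work introduced variations of the method [9], extended it to gray-scale patterns [7], and replaced it by dendritic networks [5].

The recall guarantee of [8] requires that the noise spare the kernel pixels. In fact, one well-placed error defeats every kernel selected by that rule, as we check in Section 3. Two questions follow. How many errors can the best kernel correct, wherever they fall? And since a second memory is what makes mixed noise manageable, what is gained from a third or a fourth? To our knowledge, this dependence on depth has not been studied.

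Theorem 1 bounds the number of correctable errors for arbitrary real weights. Theorem 2 matches the bound for every admissible association, depth and width, up to factors polynomial in the depth, the number of patterns and the logarithm of the width. Theorem 3 shows that, for random patterns, ordinary kernels and the usual recording rules attain the same exponent.

The closest mathematical work concerns *promise majority*, the problem of distinguishing inputs with few ones from inputs with few zeros. Chaudhuri and Radhakrishnan [2] showed that a circuit of depth $L$ and size $S$ can be made constant by fixing $O(S^{1-4^{-L}})$ inputs. For a constant error fraction, Cook [3] proved superquadratic lower bounds at depth three and constructed circuits of depth $2j+2$ and size $\tilde O(n^{1+1/(2^j-1)})$. The excess of the exponent over $1$ was thus known to decay exponentially in $L$, with a base between $\sqrt2$ and $4$. Section 7 shows that the base is the golden ratio.

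Our upper bound uses the method of greedy deterministic restrictions from [2], with a different accounting and an extension to real weights. Random alternating layers go back to Ajtai [1] and Valiant [10]. Golden-ratio exponents also occur in a different problem, the construction of threshold circuits for parity [4].

## 3 Computational Basis for Chains of Memories

The max product and the min product of a matrix and a vector are
$$(A\,\boxed{\vee}\,\mathbf x)_i=\max_j(a_{ij}+x_j),\qquad (A\,\boxed{\wedge}\,\mathbf x)_i=\min_j(a_{ij}+x_j).$$
Let $X$ and $Y$ have columns $\mathbf x^\xi$ and $\mathbf y^\xi$, where $\xi=1,\dots,k$. The memories $M_{XY}$ and $W_{XY}$ have entries $\max_\xi(y_i^\xi-x_j^\xi)$ and $\min_\xi(y_i^\xi-x_j^\xi)$, respectively. A matrix $Z$ of the same size as $X$ is a *kernel* for $(X,Y)$ if
$$M_{ZZ}\,\boxed{\wedge}\,X=Z\quad\text{and}\quad W_{ZY}\,\boxed{\vee}\,Z=Y.$$

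**Definition.** *A* chain *of depth $L$ and width $N$ applies $L$ real matrices in succession, alternating min and max products and starting with either. Layer $0$ is the input, layer $L$ is the output, and every other layer has at most $N$ units. The chain* corrects $t$ errors *if, for every $\xi$, it maps all binary vectors within Hamming distance $t$ of $\mathbf x^\xi$ to $\mathbf y^\xi$.*

*A* cascade of $\ell$ kernels *consists of matrices $X_0=X,X_1,\dots,X_\ell=Y$ with $n$ rows each, together with kernels $Z_s$ for $(X_{s-1},X_s)$. It operates as the chain*
$$\text{input}\to M_{Z_1Z_1}\to W_{Z_1X_1}\to\cdots\to M_{Z_\ell Z_\ell}\to W_{Z_\ell Y}\to\text{output}.$$

Alternation is no restriction, because two successive products of the same type merge into one. A cascade has depth $2\ell$ and width $n$. The case $\ell=1$ is the kernel method.

On binary inputs, a min product with a row of entries $0$ and $1$ computes the AND of the inputs with weight $0$. Dually, a max product with a row of entries $0$ and $-1$ computes their OR. In both cases we require at least one input with weight $0$, and we call these inputs the *children* of the unit.

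We identify row $j$ of a binary matrix $Z$ with the set $Z[j]=\{\xi:z_j^\xi=1\}$. The definitions give the following wiring rules.

- **(W1)** If no row of $Z$ is full, then entry $(j,l)$ of $M_{ZZ}$ is $0$ when $Z[j]\subseteq Z[l]$ and $1$ otherwise.
- **(W2)** If $Z[j]\neq\emptyset$, then entry $(i,j)$ of $W_{ZY}$ is $0$ when $Z[j]\subseteq Y[i]$ and $-1$ otherwise.

Throughout, $X\in\{0,1\}^{n\times k}$ and $Y\in\{0,1\}^{m\times k}$ with $k\ge2$, and the outputs $\mathbf y^\xi$ are pairwise incomparable. We assume that the *separation*
$$D=\min_{\gamma\ne\xi}\,\bigl|\{i: x_i^\gamma=1,\ x_i^\xi=0\}\bigr|$$
is positive, that $L\ge2$, and that $N\ge\max(n,4)$. With $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$, we put
$$T_0=\bigl(N^{F_L-1}D^{F_{L-1}}\bigr)^{1/F_{L+1}},\qquad T=\min(D,T_0).\tag{1}$$

As an example, consider the kernels of [8, Theorem 5]. They satisfy $Z\le X$, $\mathbf z^\gamma\wedge\mathbf z^\xi=\mathbf 0$ and $\mathbf z^\xi\not\le\mathbf x^\gamma$ for $\gamma\ne\xi$. Erase from $\mathbf x^\gamma$ one pixel of $\mathbf z^\gamma$. The resulting pattern contains no kernel vector, so by (W1) the memory $M_{ZZ}$ returns $\mathbf 0$. The final output is then bounded above by every $\mathbf y^\xi$ and cannot equal $\mathbf y^\gamma$. These kernels therefore do not correct even one error.

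## 4 Limits of Error Correction

We first show that an output of any chain can be frozen by fixing few inputs. Negated inputs are admitted for use in Section 7.

**Lemma 1.** *Suppose that layer $0$ of a chain of depth $L$ and width $N$ consists of at most $2N$ functions on $\{0,1\}^D$. Suppose that each is a constant bit, a variable or a negated variable, and that at most $2D$ of them are nonconstant. Then any given output unit can be made constant by fixing fewer than $4L^2T_0\ln N$ variables.*

**Proof.** We maintain a subcube $Q$, initially the whole cube. For a real function $f$ on $Q$, let $C^{\ge}(f)$ be the least integer $c$ with the following property: every $\mathbf b\in Q$ has a set of at most $c$ coordinates such that $f(\mathbf b')\ge f(\mathbf b)$ for all $\mathbf b'\in Q$ agreeing with $\mathbf b$ on that set. Define $C^{\le}(f)$ dually. Neither number increases when $Q$ shrinks. By taking $\mathbf b$ to be a minimizer, we can make $f$ constant, and equal to its minimum on $Q$, by fixing at most $C^{\le}(f)$ further variables.

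Put $\lambda=2L\ln N$, so that $\lambda\ge1+\ln(4N^L)$. Define
$$c_{-1}=c_0=1,\qquad c_1=\frac D{T_0},\qquad c_h=\frac N{T_0}\,c_{h-1}c_{h-2}\quad(h\ge2).$$
Induction gives $c_h=(N/T_0)^{F_{h+1}-1}(D/T_0)^{F_h}$ for $h\ge0$. Hence $c_{L-1}=T_0$ by Equation 1.

We treat the layers $h=1,\dots,L-1$ in turn and fix at most $2\lambda T_0$ variables for each. Once layer $h$ has been treated, its units will satisfy
$$C^{\le}(f)\le c_{h-1},\qquad C^{\ge}(f)\le c_h\tag{2}$$
if it is a min layer. For a max layer, the roles of $C^\le$ and $C^\ge$ are exchanged. Layer $0$ satisfies both versions.

By duality, assume that layer $h$ is a min layer. Its units have the form $f=\min_l(a_l+g_l)$, where $C^{\le}(g_l)\le c_{h-1}$ and $C^{\ge}(g_l)\le c_{h-2}$. The first inequality in (2) follows by using, at each point, an index $l$ that attains the minimum.

For the second inequality, define a *test* to be a pair $(f,c)$ in which $f$ is a unit of layer $h$ and $c$ is one of its values on the whole cube. Every value is a sum of weights along a path from layer $0$, plus $0$ or $1$. Hence there are at most $4N^{h+1}\le4N^L$ tests.

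Call a test *live* if $\max_Qf\ge c$. An index $l$ is *critical* for a live test if $\min_Q(a_l+g_l)<c$. In that case $g_l$ is nonconstant on $Q$. Call a live test *wide* if it has more than $w=c_h/c_{h-2}$ critical indices. Shrinking $Q$ creates no new wide tests.

Let $n'=2D$ if $h=1$ and $n'=N$ otherwise, so that layer $h-1$ has at most $n'$ nonconstant units. If wide tests exist, then $w<n'$, and some index $l$ is critical for at least a fraction $w/n'$ of them. Fix at most $c_{h-1}$ variables so that $g_l$ equals its minimum. All these tests then cease to be live. After at most
$$\frac{n'}{w}\ln(4N^L)+1\le\frac{\lambda n'}{w}$$
such rounds no wide test remains. The number of variables fixed is at most $\lambda n'c_{h-1}c_{h-2}/c_h\le2\lambda T_0$.

Now let $\mathbf b\in Q$. The test $(f,f(\mathbf b))$ is live and has at most $w$ critical indices. For each of them, at most $c_{h-2}$ coordinates of $\mathbf b$ guarantee that $a_l+g_l\ge f(\mathbf b)$. For the other indices this inequality holds throughout $Q$. Thus $C^{\ge}(f)\le wc_{h-2}=c_h$, which completes (2).

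The first inequality in (2) required no restriction. It therefore applies, or its dual does, to the output unit, which can be made constant by fixing at most $c_{L-1}=T_0$ more variables. The total is at most $2(L-1)\lambda T_0+T_0<4L^2T_0\ln N$.

Q.E.D.

**Theorem 1.** *If a chain of depth $L$ and width $N$ corrects $t$ errors, then*
$$t<4L^2\,T\ln N.$$
*In particular, $t<4L^2n^{1-1/F_{L+1}}\ln n$ if $N=n$.*

**Proof.** Choose $\gamma\ne\xi$ such that $\Delta=\{j:x_j^\gamma=1,\ x_j^\xi=0\}$ has $D$ elements. Choose $i$ with $y_i^\gamma=1$ and $y_i^\xi=0$, and let $f$ be output unit $i$. Regard the pixels in $\Delta$ as variables, and give all other pixels their values in $\mathbf x^\gamma$.

There is an assignment to a set $S\subseteq\Delta$ with $|S|<4L^2T\ln N$ that makes $f$ constant. This is Lemma 1 if $T=T_0$, and otherwise we take $S=\Delta$.

Overwrite $\mathbf x^\gamma$ and $\mathbf x^\xi$ with this assignment, obtaining $\mathbf x'$ and $\mathbf x''$. Outside $\Delta$ we have $\mathbf x^\xi\ge\mathbf x^\gamma$. Since $f$ is increasing, it follows that $f(\mathbf x'')\ge f(\mathbf x')$. If $t\ge|S|$, then perfect recall would require $f(\mathbf x')=1$ and $f(\mathbf x'')=0$, a contradiction.

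Q.E.D.

Note that $\mathbf x'$ is purely eroded and $\mathbf x''$ is purely dilated. The obstruction arises as soon as one chain has to cope with both kinds of noise, even on separate inputs. For $L=2$ we have $T=\sqrt D$, so additional width affects only the logarithm.

## 5 Construction of Optimal Chains

Both of our constructions rely on a statement about three consecutive layers. In the applications, $\Gamma_j^-$ and $\Gamma_j^+$ describe the children and the parents of unit $j$ in the middle layer.

**Lemma 2.** *Let $\mathcal A$ and $\mathcal B$ be sets with at most $N$ elements. Let $(\Gamma_j^-,\Gamma_j^+)$, $j=1,\dots,R$, be independent random pairs with $\Gamma_j^-\subseteq\mathcal A$ and $\Gamma_j^+\subseteq\mathcal B$. Suppose that for all $j$, all $a\in\mathcal A$ and all distinct $b,b'\in\mathcal B$,*
$$P(b\in\Gamma_j^+)\ge\rho,\qquad P(b'\in\Gamma_j^+\mid b\in\Gamma_j^+)\le\sigma,\qquad P(a\in\Gamma_j^-\mid b\in\Gamma_j^+)\le\tau.$$
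*Let $u,v\ge0$ be integers with*
$$u\tau+v\sigma\le\tfrac12,\qquad R\rho(v+1)\ge64(u+v+1)\ln N.\tag{3}$$
*Then the following holds with probability at least $1-N^{-3}$. For all $H\subseteq\mathcal A$ with $|H|\le u$ and all $V\subseteq\mathcal B$ with $|V|=v+1$, more than $u$ indices $j$ satisfy $\Gamma_j^-\cap H=\emptyset$ and $\Gamma_j^+\cap V\ne\emptyset$.*

**Proof.** Fix $H$ and $V$. For $b\in V$, the event that $\Gamma_j^+\cap V=\{b\}$ and $\Gamma_j^-\cap H=\emptyset$ has probability at least $\rho(1-v\sigma-u\tau)\ge\rho/2$. These events are disjoint for different $b$. The number of suitable indices is therefore a sum of independent indicators with mean $\mu\ge32(u+v+1)\ln N$.

By the Chernoff bound, this sum exceeds $\mu/2>u$ except with probability at most $e^{-\mu/8}\le N^{-4(u+v+1)}$. There are at most $N^{2u+v+1}$ pairs $(H,V)$, and a union bound completes the proof.

Q.E.D.

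**Lemma 3.** *Let $L\le N$, let $R=\lfloor N/k^2\rfloor$, and let $t$ be an integer with*
$$1\le t\le\frac{T}{2^{12}k^3\ln N}.\tag{4}$$
*There is a network with $D$ inputs and $L-1$ alternating layers of $R$ AND or OR gates, ending with an AND layer, in which every gate has a child and the following hold.*

**(a)** *An input with at most $t$ ones turns off every gate of layer $L-1$.*

**(b)** *Given up to $k$ inputs with at most $t$ zeros each, some gate of layer $L-1$ is on for all of them.*

**Proof.** Put $K=2^{11}k\ln N$, $R_0=D$, and $R_h=R$ for $h\ge1$. Inequality 4 implies that $R\ge N/(2k^2)$, and hence that
$$Kt\le\min(D,R),\qquad (Kt)^{F_{L+1}}\le R^{F_L-1}D^{F_{L-1}}.$$
Define
$$E_{-1}=E_0=t,\qquad E_h=\frac{KE_{h-1}E_{h-2}}{R_{h-1}},\qquad u_h=\lfloor E_h\rfloor.$$
This sequence is nonincreasing, and $E_h=t\,(Kt/R)^{F_{h+1}-1}(Kt/D)^{F_h}$ for $h\ge0$. Therefore $E_{L-1}\le1/K$ and $u_{L-1}=0$.

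Join each unit of layer $h-1$ to each gate of layer $h$ independently with probability
$$\pi_h=\frac1{4k(u_{h-1}+1)}.$$
For $1\le h\le L-1$, apply Lemma 2 with middle layer $h-1$. Here $\mathcal B$ is layer $h$, and $\mathcal A$ is layer $h-2$, or is empty if $h=1$. We have $\rho=\sigma=\pi_h$ and $\tau=\pi_{h-1}$, with $\tau=0$ if $h=1$.

Take $(u,v)=(u_{h-2},u_h)$. The first condition in (3) is clear. The second follows from
$$R_{h-1}(u_h+1)\ge\tfrac K4(u_{h-1}+1)(u_{h-2}+1).$$
To verify this, note that if $u_{h-1}\ge1$, then the right side is at most $KE_{h-1}E_{h-2}=R_{h-1}E_h$. If $u_{h-1}=0$, then it is at most $Kt/2\le R_{h-1}$.

The choice $(u,v)=(0,0)$ is also admissible, because $R_{h-1}\pi_h\ge K/(8k)$. It shows that every gate has a child.

Finally, apply the lemma with middle layer $L-1$, with $\mathcal A$ equal to layer $L-2$, and with a one-point set $\mathcal B=\Gamma_j^+$. Take $\rho=1$, $\tau=\pi_{L-1}$ and $(u,v)=(ku_{L-2},0)$. Condition 3 holds because $R\ge Kt$. Thus, for every set of at most $ku_{L-2}$ units of layer $L-2$, some gate of layer $L-1$ has no child in that set.

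We have used Lemma 2 fewer than $2N$ times, so some network satisfies all these conclusions.

Consider an input that differs in at most $t$ places from the constant vector with entries $\beta\in\{0,1\}$. Call a unit *wrong* if its value is not $\beta$. Call the AND layers *sturdy* if $\beta=0$, and the OR layers sturdy if $\beta=1$. A gate in a sturdy layer is wrong only if all of its children are wrong. Any other gate is wrong only if some child is wrong.

We claim, by induction, that a sturdy layer $h$ has at most $u_h$ wrong gates. Suppose that $V$ is a set of $u_h+1$ wrong gates in that layer. If $h=1$, then more than $t$ inputs have a parent in $V$, and one of them is not wrong. If $h\ge2$, then the set $H$ of wrong units in layer $h-2$ has at most $u_{h-2}$ elements. Some gate of layer $h-1$ has a parent in $V$ and no child in $H$, so that gate is not wrong. In both cases a gate of $V$ has a child that is not wrong, a contradiction.

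Statement (a) follows from $u_{L-1}=0$. In (b), each input makes at most $u_{L-2}$ units of layer $L-2$ wrong. A gate with no child in the union of these sets is on for all the inputs.

Q.E.D.

**Theorem 2.** *If $L\le N$ and $t$ satisfies Inequality 4, then some chain of depth $L$ and width $N$, with entries in $\{-1,0,1\}$, corrects $t$ errors.*

**Proof.** For each ordered pair $\gamma\ne\xi$, attach a copy of the network of Lemma 3 to $D$ pixels at which $\mathbf x^\gamma$ is $1$ and $\mathbf x^\xi$ is $0$. For each $\gamma$ and $j$, merge the $j$th final gates of the $k-1$ copies $(\gamma,\xi)$ into a single AND gate $g_{\gamma j}$. Every layer then has at most $k^2R\le N$ gates. In the last matrix, output $i$ gives weight $0$ to $g_{\gamma j}$ if $y_i^\gamma=1$, and weight $-1$ otherwise.

Suppose that the input is within distance $t$ of $\mathbf x^\xi$. By (a), all $g_{\gamma j}$ with $\gamma\ne\xi$ are off. By (b), some $g_{\xi j}$ is on. The final max product therefore equals $\mathbf y^\xi$.

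Q.E.D.

**Corollary 1.** *Let $N=n$, $D=\Omega(n)$ and $k\le(\ln n)^{O(1)}$. For fixed $L$, the largest number of errors that a chain can correct is $n^{1-1/F_{L+1}}$ up to polylogarithmic factors. For every sufficiently large constant $C$, the least depth at which $n/\ln^Cn$ errors can be corrected is $(1+o(1))\log_\varphi\ln n$, where $\varphi=(1+\sqrt5)/2$.*

**Proof.** We have $D^{1-1/F_{L+1}}\le T\le n^{1-1/F_{L+1}}$, which gives the first statement. For the second, $F_{L+1}\ge\ln n$ implies $T\ge D/e$, so Theorem 2 applies. Conversely, for $L\le\ln n$, Theorem 1 requires $F_{L+1}=\Omega(\ln n/\ln\ln n)$.

Q.E.D.

## 6 Conditions for Perfect Recall in Cascades of Kernels

The chains of Theorem 2 have freely chosen connections. In a cascade, all connections are dictated by the stored patterns through (W1) and (W2). For random patterns and a subpolynomial number of associations, this restriction does not change the exponent.

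**Theorem 3.** *Fix $\ell\ge1$, $\theta\in(0,1)$ and $\eta,\varepsilon>0$. Let $k/\ln n\to\infty$ and $k\le n^{1-\eta}$. Let the entries of $X\in\{0,1\}^{n\times k}$ be independent and equal to $1$ with probability $\theta$. Suppose either that $Y$ is an independent copy of $X$, or that $\ell\ge2$ and $Y=X$. Then, with probability tending to $1$, there is a cascade of $\ell$ binary kernels that corrects*
$$t=\bigl\lfloor (n/k)^{1-1/F_{2\ell+1}-\varepsilon}\bigr\rfloor$$
*errors.*

**Proof.** **Parameters.** Write $L=2\ell$ and $\nu=n/k\ge n^\eta$. For $-1\le h\le L-1$, put
$$e_h=1-\frac{F_{h+2}}{F_{L+1}}.$$
Then $e_{-1}=e_0>e_1>\dots>e_{L-1}=0$, and $e_h=e_{h-1}+e_{h-2}-1$ for $h\ge1$. Define constants $p_h\in(0,1)$ for even $h$ and integers $r_h=\Theta(\ln n)$ for odd $h$ by
$$p_0=p_L=\theta,\qquad p_h=p_{h-2}^{\,e_{h-1}/e_{h-2}}\quad(2\le h\le L-2),\qquad r_h=\Bigl\lceil\frac{e_{h-1}\ln\nu}{\ln(1/p_{h-1})}\Bigr\rceil.$$
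Put $\pi_h=p_{h-1}^{r_h}$ for odd $h$ and $\pi_h=p_h^{r_{h-1}}$ for even $h$. We claim that
$$\pi_h=\nu^{-e_{h-1}+o(1)}\quad(1\le h<L),\qquad \pi_L\ge\nu^{e_{L-2}-1-o(1)}.\tag{5}$$
The first relation follows from the definitions. For the second, we have $\pi_L=\nu^{-g+o(1)}$, where
$$g=\frac{e_0e_2\cdots e_{L-2}}{e_1e_3\cdots e_{L-3}}\le e_0\,\frac{e_{L-2}}{e_{L-3}}=\frac{(F_{L+1}-1)F_{L-1}}{F_{L+1}F_L}\le\frac{F_L}{F_{L+1}}=1-e_{L-2}.$$
The last inequality uses Cassini's identity $F_{L-1}F_{L+1}=F_L^2+1$ for even $L$. For $L=2$, the first denominator is an empty product.

**Construction.** For $0<s<\ell$, choose $X_s$ with independent entries of density $p_{2s}$, independently of everything else. Call the first $\lfloor n/2\rfloor$ pixels *carriers* and the others *hosts*. Define $Z_s$ as follows.

- For a carrier $j$, let $Z_s[j]=X_{s-1}[j]$.
- For a host $j$, let $Z_s[j]$ be a uniformly random subset of $X_{s-1}[j]$ of size $r_{2s-1}$. If that row is too small, use a uniformly random subset of $\{1,\dots,k\}$ of this size.

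We call the rows of $X_s$ the *long rows* of layer $2s$, and the host rows of $Z_s$ the *short rows* of layer $2s-1$. By symmetry, the short rows are independent uniform sets of the prescribed sizes.

With probability tending to $1$, the following statements hold uniformly over all rows.

- **(T1)** Each long row of layer $h$ has $(p_h+o(1))k$ elements. Two different long rows, in layers $h$ and $h'$ with $|h-h'|\le2$, share $(p_hp_{h'}+o(1))k$ elements.
- **(T2)** Two different short rows share $o(\ln n)$ elements.

The rows compared in (T1) are independent, also when $Y=X$ and $\ell\ge2$. Thus (T1) follows from Hoeffding's inequality and $k/\ln n\to\infty$. For (T2), independent uniform sets of sizes $r$ and $r'$ share at least $j$ elements with probability at most $(e\,rr'/(jk))^j$. For $j=\lceil\beta\ln n\rceil$ and any fixed $\beta>0$, this is $n^{-\omega(1)}$.

**Wiring.** Under (T1) and (T2), a carrier row of $Z_s$ lies in no other row of $Z_s$ and in no row of $X_s$. A short row lies in no other short row of its layer. Rules (W1) and (W2) now describe the network.

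The memory $M_{Z_sZ_s}$ copies the carrier pixels. At a host $j$, it computes the AND of pixel $j$ and the carrier pixels whose rows contain $Z_s[j]$. From now on, the units of an odd layer are these host units.

At pixel $i$, the memory $W_{Z_sX_s}$ computes the OR of the host units whose short rows lie in $X_s[i]$, provided that there is at least one.

**Applications of Lemma 2.** Fix $\xi$ and $1\le h\le L$. We identify units with their rows.

Suppose first that $h$ is even. Let $\mathcal B$ consist of the rows of layer $h$ that contain $\xi$. Let $\mathcal A$ consist of the carrier rows of layer $h-2$ that contain $\xi$. For a short row $B$ of layer $h-1$, put
$$\Gamma^+=\{C\in\mathcal B:\xi\in B\subseteq C\},\qquad\Gamma^-=\{C\in\mathcal A:B\subseteq C\}.$$
These short rows are independent of the rows that determine $\mathcal A$ and $\mathcal B$. Condition on the latter rows, assuming that they satisfy (T1). Let $r=r_{h-1}$. If $\xi\in S$ and $|S|=(q+o(1))k$ for a constant $q>0$, then
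$$P(\xi\in B\subseteq S)=\binom{|S|-1}{r-1}\Big/\binom kr=\frac{q^r}{k}\,n^{o(1)}.$$
Applying this to single rows and to intersections of two rows, we obtain
$$\rho\ge\frac{\pi_h}k\,n^{-o(1)},\qquad\sigma\le\pi_hn^{o(1)},\qquad\tau\le\pi_{h-1}n^{o(1)}.\tag{6}$$

Suppose next that $h$ is odd. Let $\mathcal B$ and $\mathcal A$ consist of the short rows of layers $h$ and $h-2$ that omit $\xi$. If $h=1$, take $\mathcal A=\emptyset$ and $\tau=0$. For a carrier row $C$ of layer $h-1$, put
$$\Gamma^+=\{B\in\mathcal B:B\subseteq C,\ \xi\notin C\},\qquad\Gamma^-=\{B\in\mathcal A:B\subseteq C\}.$$
These carrier rows are independent of all short rows. Condition on the short rows, assuming (T2). With $p=p_{h-1}$, we have $P(B\in\Gamma^+)=(1-p)\pi_h$. Given this event, another row $B'$ in $\mathcal A$ or $\mathcal B$ lies in $C$ with probability $p^{|B'\setminus B|}=p^{|B'|}n^{o(1)}$. Thus (6) holds again.

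In both cases $R\ge\lfloor n/2\rfloor$, so by (5) the quantity $R\rho$ is at least a fixed positive power of $n$. Hence $(u,v)=(0,0)$ satisfies (3) with $N=n$.

Now put $\varepsilon_{-1}=\varepsilon$ and $\varepsilon_h=\varepsilon/(h+1)$ for $h\ge0$. Define
$$u_h=\lfloor\nu^{e_h-\varepsilon_h}\rfloor\quad(-1\le h<L),\qquad u_L=0.$$
Then $u_{-1}=u_0=t$ and $u_{L-1}=0$. By (5) and (6), we have $u_{h-2}\tau+u_h\sigma\to0$ and
$$R\rho\,(u_h+1)\ge\nu^{e_{h-2}-\varepsilon_h-o(1)}.$$
Since $\varepsilon_h<\varepsilon_{h-2}$, this bound exceeds $u_{h-2}$ by a positive power of $n$. Hence $(u,v)=(u_{h-2},u_h)$ also satisfies (3) for large $n$.

The conclusions of Lemma 2 therefore hold for all $\xi$, all $h$ and both choices of $(u,v)$, except with probability $o(1)+2kLn^{-3}$.

**Kernel conditions.** Use $(u,v)=(0,0)$. For even $h$, the conclusion says that every long row of layer $h$ is the union of the short rows of layer $h-1$ that it contains. In particular, every OR unit has a child. For odd $h$, it says that every short row of layer $h$ is the intersection of the carrier rows of layer $h-1$ that contain it. By the wiring description,
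$$M_{Z_sZ_s}\,\boxed{\wedge}\,X_{s-1}=Z_s,\qquad W_{Z_sX_s}\,\boxed{\vee}\,Z_s=X_s.$$
Thus every $Z_s$ is a kernel.

**Error correction.** Present an input within distance $t$ of $\mathbf x^\xi$. Call a unit *eroded* if its row contains $\xi$ but it is off, and *dilated* if its row omits $\xi$ but it is on. We show by induction that an even layer $h$ has at most $u_h$ eroded units, and that an odd layer $h$ has at most $u_h$ dilated units. This is true for $h=0$.

Let $h\ge2$ be even, and suppose that $V$ is a set of $u_h+1$ eroded units. Let $H$ be the set of eroded carriers of layer $h-2$. More than $u_{h-2}$ units of layer $h-1$ have a row containing $\xi$, a parent in $V$ and no child in $H$. At most $u_{h-2}$ of them have an eroded host pixel. One of them is therefore on, and so is its parent in $V$. This is a contradiction.

Let $h$ be odd, and suppose that $V$ is a set of $u_h+1$ dilated units. If $h=1$, then more than $t$ carrier pixels have a row omitting $\xi$ and a parent in $V$, and one of them is off. If $h\ge3$, let $H$ be the set of dilated units of layer $h-2$. Some carrier of layer $h-1$ has a row omitting $\xi$, a parent in $V$ and no child in $H$. The rows of its children also omit $\xi$, so these children are off, and the carrier is off as well. In both cases a unit of $V$ is off, again a contradiction.

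Since $u_L=0$, no output is eroded. A dilated output would need a dilated child, which is excluded by $u_{L-1}=0$. The output is $\mathbf y^\xi$.

Q.E.D.

With probability tending to $1$, the random patterns of Theorem 3 are pairwise incomparable, so Theorem 1 applies to them. Letting $\varepsilon$ tend to zero gives the following result.

**Corollary 2.** *In the setting of Theorem 3, suppose that $k=n^{o(1)}$. With probability tending to $1$, the best cascade of $\ell$ kernels corrects*
$$n^{1-1/F_{2\ell+1}+o(1)}$$
*errors. The best chain of $2\ell$ arbitrary real matrices of width $n$ has the same exponent.*

## 7 Consequences for Boolean Circuits

Consider circuits of AND and OR gates with unbounded fan-in, whose inputs are variables and negated variables. Let $S_L(n,t)$ be the least number of gates in a circuit of depth $L$ that rejects all $n$-bit inputs with at most $t$ ones and accepts all those with at most $t$ zeros. The symbols $\tilde\Theta$, $\tilde O$ and $\tilde\Omega$ suppress polylogarithmic factors.

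**Corollary 3.** *Fix $L\ge3$ and $0<\delta<1/2$. Then*
$$S_L\bigl(n,\lfloor n/\ln^2n\rfloor\bigr)=\tilde\Theta\bigl(n^{1+1/(F_L-1)}\bigr).$$
*For a constant error fraction,*
$$S_L(n,\lfloor\delta n\rfloor)=\tilde\Omega\bigl(n^{1+1/(F_L-1)}\bigr),\qquad S_{L+1}(n,\lfloor\delta n\rfloor)=\tilde O\bigl(n^{1+1/(F_L-1)}\bigr).$$

**Proof.** Take a circuit with $S$ gates. Eliminate constant gates, and merge successive gates of the same type so that types alternate along every path. Let layer $L$ have the type of the output gate. In each lower layer $h$, place a copy of every gate of the appropriate type and of depth at most $h$, together with $2n$ units that copy the literals. This yields a chain of width $N=S+2n$.

Fixing at most $t$ variables cannot make the output constant, because the remaining variables can be set to all zeros or to all ones. Lemma 1 with $D=n$ therefore gives
$$t<4L^2\bigl(N^{F_L-1}n^{F_{L-1}}\bigr)^{1/F_{L+1}}\ln N.$$
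Both lower bounds follow, since $F_{L+1}-F_{L-1}=F_L$.

For the first upper bound, apply Lemma 3 with $k=2$, $D=n$ and $N=\lceil n^{F_L/(F_L-1)}\rceil$, so that $T=n$. Then place an OR gate over layer $L-1$.

For the second, form $n'=\lceil n\ln^3n\rceil$ majorities, each of $O(\ln\ln n)$ independently sampled inputs. Choose the sample size so that, on any admissible input, each majority errs with probability at most $\ln^{-3}n$. Put $t'=\lfloor n'/\ln^2n'\rfloor$. By the Chernoff bound, more than $t'$ majorities err with probability at most $2^{-t'}<2^{-n}$. Hence one choice of samples works for all admissible inputs.

Feed these majorities into the preceding circuit on $n'$ inputs. Each majority has both an AND-of-ORs form and an OR-of-ANDs form of polylogarithmic size. We choose the form whose top gate merges with the first layer of that circuit, so the depth increases by only one.

Q.E.D.

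| Depth $L$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Errors corrected at width $n$ | 1/2 | 2/3 | 4/5 | 7/8 | 12/13 | 20/21 |
| Gates for $n/\ln^2n$ errors | – | 2 | 3/2 | 5/4 | 8/7 | 13/12 |

*Table 1: The exponents of $n$ in Corollaries 1 and 3.*

At depth six and a constant error fraction, for example, the size lies between $n^{8/7}$ and $n^{5/4}$ up to logarithmic factors. The bounds of [2] and [3] give $n^{4096/4095}$ and $n^{4/3}$. At depth three and a constant error fraction, the lower bounds of [3] are stronger than ours.

## 8 Concluding Remarks

The number of arbitrary errors that a series of morphological memories can correct is limited by its depth, however the weights are chosen. The Fibonacci numbers appear because erosive and dilative errors are reduced in alternate layers. In the constructions, the surviving fraction of one kind determines how many connections the next layer can use against the other kind. Each fraction is then essentially the product of the two preceding ones, and Lemma 1 shows that no choice of weights improves the resulting exponent.

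The results are asymptotic, and the constants are too large for small images such as those in [8]. The bounds match in the exponent only when the number of patterns is $n^{o(1)}$. The exact dependence on $k$ for polynomially many patterns remains open. Theorem 3 also does not cover a single kernel in the auto-associative case, or cascades for structured pattern sets.
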